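# Distribution-free granularity selection for corrected cross-validation of SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation (CV) is meant to tell us how well a support vector machine (SVM) trained on all the data will predict. Distribution-free consistency results require the cost parameter $C=1/(2\lambda n)$ to tend to zero, which excludes the usual setting of a fixed $C$. We give a consistent method for this setting. We first show that the training error and $t$-fold CV, for every $t\le n^{1/5}$, can all miss the test error by more than one half. We then correct the model trained without one fold, replacing its leading kernel principal components by those of the full model, and bound the discrepancy between its validation margins and the test margins of the full model. Finally, we select the granularity by minimizing this bound, and prove that a good granularity always exists. For every fixed $C$, two trainings estimate the whole test margin distribution consistently, uniformly over all bounded kernels, dimensions and data distributions. For a prescribed accuracy, the number of folds is bounded independently of $n$ and the failure probability is exponentially small in $n$. If the fitted values have bounded mean square, consistency extends to $C=n^{o(1)}$.

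**Keywords:** Cross-validation; Model selection; Granularity selection; Support vector machine; Algorithmic stability

## 1. Introduction

In $t$-fold cross-validation (CV), models are trained and validated on parts of the data, but the model finally used is trained on all of it. The number of folds, or granularity, governs the difference between these models, and its choice is a long-standing problem [3,16]. Liu and Liao [14] studied this choice for the support vector machine (SVM). They expand the fold models around the full model and select the granularity from a bound on the discrepancy between approximate and exact CV. Behind their work lies a more basic question: is there a granularity at which a few trainings reveal the test performance of the full model, whatever the data distribution?

Existing answers depend on the cost parameter $C=1/(2\lambda n)$, where $\lambda$ is the regularization parameter and $n$ the sample size. The uniform stability of SVM is of order $C$ [7]. The resulting bounds for the training error, leave-one-out CV and bias-corrected CV [1,7,8,11] therefore need $C\to0$. Margin bounds [5,13] also leave a gap that need not vanish at fixed $C$. Fixed $C$ is the scaling studied in high-dimensional statistics, where CV and its approximations have been proved consistent under conditions such as Gaussian design or smooth losses [6,18,20]. Gastpar et al. [12] ask which algorithms have a risk that can be estimated from their own training sample. Their stability criterion requires the risk to change little when data are deleted. To our knowledge, no estimator was known to be consistent for SVM at fixed $C$ uniformly over distributions, even for the ramp loss.

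In this paper, we construct such an estimator. We keep two ideas of [14]: using the full model inside CV, and selecting the granularity from an error bound. Specifically, we first show that ordinary CV with up to $n^{1/5}$ folds can fail badly. We then validate a hybrid model, which takes its leading kernel principal components from the full model and its trailing components from a fold model. The fold must be large enough to tolerate the first part, which has seen it, and small enough for the second part to stay close to the full model. Our main result, Theorem 3, shows that for every kernel matrix some granularity meets both requirements.

Several ingredients have precedents. Burman [9] corrects CV with the full model at the level of error values. Ambroladze et al. [2] center a PAC-Bayes prior at an SVM trained on part of the data and pay for the whole distance to the full model, a cost that need not vanish at fixed $C$. Splitting a kernel spectrum into a head and a tail is standard [4], and surrogate predictors are used in [17]. Our pigeonhole argument over scales resembles the one behind spectral regularity lemmas [19]. What is new is the hybrid model, the joint choice of fold size and spectral cut, and the resulting consistency theorem.

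Section 2 fixes the notation. Section 3 gives the counterexample and the correction. Section 4 presents the selection criterion and the main theorem. Section 5 treats accuracy and time cost, and Section 6 concludes. The main proofs are in the Appendix.

## 2. Preliminaries and notations

Let $S=\{z_i=(\mathbf x_i,y_i)\}_{i=1}^n$, $n\ge4$, be drawn independently from an arbitrary distribution $P$ on $\mathcal X\times\{-1,+1\}$. Let $K$ be a measurable kernel with $K(\mathbf x,\mathbf x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H_K$. Write $\Phi(\mathbf x)=K(\mathbf x,\cdot)$, and write $\|\cdot\|$ for the norm of $\mathcal H_K$. Both $P$ and $K$ may depend on $n$. For a subsample $A$, define

$$f_A=\arg\min_{f\in\mathcal H_K}\frac1{|A|}\sum_{z_i\in A}\ell(y_if(\mathbf x_i))+\lambda\|f\|^2,\qquad C=\frac1{2\lambda n}.$$

SVM uses the hinge loss $\ell(u)=\max(0,1-u)$. Except for Theorem 1, our results hold for every nonnegative convex 1-Lipschitz loss, including the Huber loss of [14].

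Our target is the test margin distribution of the full model,

$$F(\theta)=P\big(yf_S(\mathbf x)\le\theta\big),\qquad\theta\in\mathbb R,$$

where $S$ is held fixed. The test error is $F(0)$. We also use the observable quantity

$$M^2=\frac1n\sum_{i=1}^nf_S(\mathbf x_i)^2 .$$

By optimality of $f_S$, there are $\alpha_i\in-\partial\ell(y_if_S(\mathbf x_i))$ such that the vectors $v_i=\alpha_iy_i\Phi(\mathbf x_i)$ satisfy

$$\|v_i\|\le1,\qquad \bar v:=\frac1n\sum_{i=1}^nv_i=2\lambda f_S. \tag{1}$$

For SVM, the numbers $C\alpha_i$ are the dual variables. Throughout, $c,c_0,c_1$ denote absolute constants, and $c$ may change from line to line.

## 3. Corrected cross-validation of SVM

This section explains why CV needs a correction and then defines it.

### 3.1. Failure of ordinary cross-validation

In the following theorem, the $t$ folds have sizes $\lfloor n/t\rfloor$ or $\lceil n/t\rceil$ and are chosen independently of the data. The held-out margin of a point is its margin under the model trained without its fold.

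**Theorem 1.** *Consider SVM with the linear kernel and $C=4$. For every sufficiently large $n$, there is a distribution on the unit ball such that, with probability at least $1-1/n$:*

1. *every training margin exceeds $0.1$;*
2. *for every $2\le t\le n^{1/5}$, at least $79\%$ of the held-out margins of $t$-fold CV exceed $0.1$;*
3. *$F(-0.1)\ge0.79$.*

Thus the training error is $0$ and the CV error is at most $0.21$, while the test error is at least $0.79$. Burman's correction does not help, since it adds the training error and subtracts a nonnegative term. In this example, deleting a fold moves the solution far along a single direction of large variance. This suggests taking such directions from the full model.

### 3.2. Spectral correction

For $1\le l\le n/2$, let $V=\{z_1,\dots,z_l\}$ be the validation fold. It corresponds to $t=n/l$ folds, of which only one will be needed. Let $W$ consist of the last $m=\lceil n/2\rceil$ points, so that $W$ and $V$ are disjoint. Define

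$$\Sigma=\frac1m\sum_{z_i\in W}\Phi(\mathbf x_i)\otimes\Phi(\mathbf x_i).$$

Let $\sigma_1\ge\dots\ge\sigma_q>0$ be its nonzero eigenvalues. Let $e_1,\dots,e_q$ be orthonormal eigenfunctions, chosen from $W$ by a fixed rule. Put $a_j=\langle f_S,e_j\rangle$, and put $\sigma_j=a_j=0$ for $j>q$. Then

$$\sum_j\sigma_j\le1,\qquad\sum_j\sigma_ja_j^2=\frac1m\sum_{z_i\in W}f_S(\mathbf x_i)^2\le2M^2. \tag{2}$$

Let $\Pi_d$ be the orthogonal projection onto the span of $e_1,\dots,e_{\min(d,q)}$. A *granularity* is a triple of integers $g=(l,d,D)$ with $1\le l\le n/2$ and $0\le d\le D\le n$. The corrected model and the corrected CV estimate are

$$\tilde f_g=\Pi_df_S+(I-\Pi_D)f_{S\setminus V},\qquad
\hat F_g(\theta)=\frac1l\sum_{z_i\in V}\mathbf 1\{y_i\tilde f_g(\mathbf x_i)\le\theta\}. \tag{3}$$

The first $d$ components come from the full model, those beyond $D$ come from the fold model, and those in between are dropped. The choice $d=D=0$ gives one fold of ordinary CV.

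## 4. Granularity selection

We first bound the discrepancy between $\hat F_g$ and $F$, and then select $g$ from the bound. Fix a margin resolution $\gamma>0$ and a confidence parameter $\delta\in(0,1)$. Write

$$E_g=\sum_{d<j\le D}\sigma_ja_j^2,\qquad N_g=\sum_{d<j\le D}a_j^2,$$

and, for $\rho\ge0$,

$$G(g,\rho)=\sqrt{\frac{d+\ln(n/\delta)}{l}}+\frac{E_g+\sigma_{D+1}\rho^2}{\gamma^2}+\frac1\gamma\sqrt{\frac{N_g+\rho^2}{n}}. \tag{4}$$

**Theorem 2.** *With probability at least $1-\delta$, simultaneously for all granularities $g$ and all $\theta\in\mathbb R$,*

$$\hat F_g(\theta-\gamma)-\eta_g\le F(\theta)\le\hat F_g(\theta+\gamma)+\eta_g,\qquad
\eta_g=c_0\,G\big(g,\|f_S-f_{S\setminus V}\|\big).$$

Theorem 2 holds for any deterministic learning algorithm with values in $\mathcal H_K$. For SVM, the norm in it can be controlled before retraining. Call $V$ *balanced* if

$$\Big\|\sum_{z_i\in V}(v_i-\bar v)\Big\|\le2\sqrt l.$$

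The same sum drives the first-order influence function in [14].

**Lemma 1.** *If $V$ is balanced, then $\|f_S-f_{S\setminus V}\|\le4C\sqrt l$.*

Let $T\in[4,n]$ be the largest number of folds allowed. We propose the criterion

$$\hat g=\arg\min_{g=(l,d,D):\ n/T\le l\le n/2}G\big(g,4C\sqrt l\big), \tag{5}$$

with ties broken by a fixed rule. The complete procedure is:

1. Train $f_S$ and obtain the vectors $v_i$ of (1).
2. Order the sample uniformly at random, diagonalize $\Sigma$, and compute $\hat g$.
3. If the selected fold $V$ is not balanced, return to step 2.
4. Train $f_{S\setminus V}$ and output $\hat F=\hat F_{\hat g}$.

Let $\eta$ be $c_0$ times the minimum value in (5), truncated at $1$.

**Theorem 3 (main theorem).** *Let $P$, $K$ and $\lambda>0$ be arbitrary, and put $b=1+C/\gamma$. Step 2 is executed at most twice on average. With probability at least $1-2\delta$,*

$$\hat F(\theta-\gamma)-\eta\le F(\theta)\le\hat F(\theta+\gamma)+\eta\qquad\text{for all }\theta\in\mathbb R. \tag{6}$$

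*Moreover, for every sample,*

$$\eta\le c_1\min\left\{\Big(\frac{b^2}{\ln T}\Big)^{1/3},\ \Big(1+\frac{M^2}{\gamma^2}\Big)\frac{\ln(b\ln T)}{\ln T}\right\}+c_1\sqrt{\frac{T\ln(n/\delta)}{n}}. \tag{7}$$

To see the role of selection, take $d=D$ and fixed $C$. The bound (4) is small when $d\ll l\ll n$ and $l\sigma_{d+1}\ll1$, which requires $d\sigma_{d+1}\ll1$. At a prescribed $d$, the trace bound (2) gives only $d\sigma_{d+1}\le1$. But the harmonic series diverges, so $d\sigma_{d+1}$ cannot stay bounded away from zero over many scales. The criterion finds a scale at which it is small.

Theorem 3 has three immediate consequences.

- **Bounded number of folds.** Given $C$, $\gamma$ and $\epsilon>0$, a value $T=T(C,\gamma,\epsilon)$ gives $\eta\le\epsilon$ for all large $n$, even with $\delta=\exp(-c\epsilon^2n/T)$.
- **Uniform consistency.** Take $T=\sqrt n$ and $\delta=1/n$, and let $\gamma\to0$ slowly. If $C=o(\sqrt{\ln n})$, the Lévy distance between $\hat F$ and $F$ tends to zero in probability, uniformly over $P$ and $K$.
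- **Diverging $C$.** If $M$ stays bounded, consistency holds for all $C=n^{o(1)}$. For fixed $\epsilon$, $\gamma$ and $M$, a number of folds polynomial in $1+C$ suffices.

The criterion also adapts to favorable spectra. Table 1 lists some special cases, which are verified in Appendix C.

**Table 1.** Accuracy for $T=\sqrt n$ and fixed $\gamma,\delta$.

| Cost parameter | Further condition | Order of the bound on $\eta$ |
|---|---|---|
| bounded | none | $(\ln n)^{-1/3}$ |
| arbitrary | $M=O(1)$ | $(\ln(1+C)+\ln\ln n)/\ln n$ |
| bounded | $\sigma_j=O(j^{-a}+1/n)$, $a>1$ | $n^{-(a-1)/(4a-1)}$ |
| bounded | $\sigma_{k+1}=O(1/n)$, $k$ fixed | $n^{-1/4}\sqrt{\ln n}$ |

The example of Theorem 1 belongs to the last row, with $k=1$.

**Remark 1.** The worst-case rate in (7) is logarithmic, so the guaranteed value of $T$ is exponential in a power of $1/\epsilon$. We do not know whether this rate is optimal. The guarantee has margin resolution $\gamma$, so it determines the 0–1 error only up to the mass within $\gamma$ of the decision boundary.

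## 5. Consequences

### 5.1. Accuracy

**Corollary 1.** *On the event (6),*

$$|\hat F(0)-F(0)|\le\eta+P(|f_S(\mathbf x)|\le\gamma).$$

*On the same event, every nonincreasing $\Lambda$-Lipschitz loss $\phi:\mathbb R\to[0,1]$ satisfies*

$$\Big|\int\phi\,d\hat F-\int\phi\,dF\Big|\le\eta+\Lambda\gamma .$$

**Proof.** By (6), $F(-\gamma)-\eta\le\hat F(0)\le F(\gamma)+\eta$, which gives the first claim. For the second, write $\phi(u)=\phi(\infty)+\int\mathbf 1\{u\le\theta\}\,\mu(d\theta)$, where $\mu\ge0$ has mass at most one. Integrating (6) against $\mu$ gives

$$\int\phi(u+\gamma)\,d\hat F(u)-\eta\le\int\phi\,dF\le\int\phi(u-\gamma)\,d\hat F(u)+\eta.$$

The Lipschitz property finishes the proof. □

In the terminology of [12], the ramp risk of SVM at fixed $C$ is therefore uniformly estimable over all distributions, by a randomized estimator.

For model selection, consider $J$ candidates $(K_j,\lambda_j)$. Run the procedure for each with $\delta/(2J)$ in place of $\delta$, obtaining $\hat F^{(j)}$ and $\eta^{(j)}$. Let $F^{(j)}$ be the test margin distribution of candidate $j$ trained on all of $S$.

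**Corollary 2.** *Let $\hat\jmath$ minimize $\hat F^{(j)}(\gamma)+\eta^{(j)}$. With probability at least $1-\delta$,*

$$F^{(\hat\jmath)}(0)\le\min_{j\le J}\big\{F^{(j)}(2\gamma)+2\eta^{(j)}\big\}.$$

**Proof.** By a union bound, (6) holds for all candidates. Then, for every $j$,

$$F^{(\hat\jmath)}(0)\le\hat F^{(\hat\jmath)}(\gamma)+\eta^{(\hat\jmath)}\le\hat F^{(j)}(\gamma)+\eta^{(j)}\le F^{(j)}(2\gamma)+2\eta^{(j)}.\qquad\square$$

This oracle inequality concerns the model trained on all the data. If the cost parameters are bounded and $\ln J=o(n)$, a slowly growing $T$ makes every $\eta^{(j)}$ tend to zero.

### 5.2. Time cost

Let $\mathbf K_W$ be the kernel matrix of $W$, and let $\mathbf u_j$ be orthonormal eigenvectors of $\mathbf K_W/m$. For $j\le q$ we may take

$$e_j=\frac1{\sqrt{m\sigma_j}}\sum_{z_i\in W}[\mathbf u_j]_i\Phi(\mathbf x_i),\qquad
\langle f,e_j\rangle=\frac1{\sqrt{m\sigma_j}}\sum_{z_i\in W}[\mathbf u_j]_if(\mathbf x_i).$$

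Thus (3) and (5) need only kernel evaluations. With partial sums, each of the at most $n^3$ granularities is scored in constant time. Counting an eigendecomposition as $O(n^3)$, the expected cost is two trainings and $O(n^3)$ further operations, whatever number of folds is selected.

## 6. Conclusion

At a fixed cost parameter, ordinary CV of SVM can fail even with polynomially many folds. We have shown that a spectral correction, combined with a data-driven granularity, estimates the test margin distribution of the full model for every bounded kernel and every distribution. It needs two trainings and no smoothing of the hinge loss. The optimal worst-case rate remains open, as does the largest growth of $C$ that permits consistency.

## Appendix

### Appendix A: Proof of Theorem 1

Put $\tau=\lfloor n^{1/5}\rfloor$, $\nu=n^{-1/4}$ and $p=\frac18+\frac\nu{16}\big(1-\frac1{2\tau}\big)$. Let $\mathbf b_0,\dots,\mathbf b_{n^3}$ be orthonormal, and let $\iota$ be uniform on $\{1,\dots,n^3\}$. Draw

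$$\xi=\begin{cases}-\nu\mathbf b_0+\mathbf b_\iota/\sqrt2&\text{with probability }0.1\quad\text{(type 1)},\\ p\,\mathbf b_0+\mathbf b_\iota/4&\text{with probability }0.8\quad\text{(type 2)},\\ -\mathbf b_0&\text{with probability }0.1\quad\text{(type 3)}.\end{cases}$$

Let $y$ be an independent uniform sign and set $\mathbf x=y\xi$. Then $\|\mathbf x\|\le1$, and a weight vector $\mathbf w$ has margin $\langle\mathbf w,\xi\rangle$.

The $n$ sampled indices $\iota$ are distinct except with probability at most $1/(2n)$. There are at most $\tau^2+1$ training sets, namely $S$ and the complements of the folds. By Hoeffding's inequality, all type counts in all these sets are within $\sqrt{n\ln n}$ of their means, except with probability at most $6(\tau^2+1)/n^2$. For large $n$, both events hold with probability at least $1-1/n$, and we assume them from now on.

Consider a training set of size $N$ with type counts $N_1,N_2,N_3$. Multiplied by $4n$, its objective is

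$$\tfrac12\|\mathbf w\|^2+C_N\sum_i(1-\langle\mathbf w,\xi_i\rangle)_+,\qquad C_N=4n/N\in[4,9].$$

Fix $u=\langle\mathbf w,\mathbf b_0\rangle\in[-2,3]$. Every other coordinate occurs in at most one training point, so these coordinates can be optimized separately.

- An unused coordinate has weight $0$.
- For type 1, we minimize $s^2/2+C_N(1+\nu u-s/\sqrt2)_+$. Since $0<2(1+\nu u)\le C_N$, the minimizer is $s=\sqrt2(1+\nu u)$ and the value is $(1+\nu u)^2$.
- For type 2, we minimize $s^2/2+C_N(1-pu-s/4)_+$. Since $1-pu>9/16\ge C_N/16$, the minimizer is $s=C_N/4$ and the value is $C_N(1-pu)-C_N^2/32$.

The partially minimized objective $\varphi(u)$ is convex on $\mathbb R$. On $[-2,3]$ it equals, up to a constant,

$$u^2/2+N_1(1+\nu u)^2+C_NN_2(1-pu)+C_NN_3(1+u)_+ .$$

Hence, uniformly for $u\in(-1,3)$,

$$\varphi'(u)=u+2\nu N_1(1+\nu u)-C_N(pN_2-N_3)=\frac\nu5\Big(N-n+\frac n{2\tau}\Big)+O(\sqrt{n\ln n}). \tag{8}$$

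Note that $\nu n/\tau\ge n^{0.55}$ dominates the remainder.

For the full sample, (8) is positive. On $(-2,-1)$ the derivative loses the term $C_NN_3=(0.4+o(1))n$ and is negative. So the minimizer is $u=-1$. The training margins of the three types are $1$, $\frac14-p$ and $1$, which proves item 1. A test point of type 2 with a new index has margin $-p<-0.1$. Such points have probability at least $0.8(1-n^{-2})$, which proves item 3.

For the complement of a fold, $N\le n-n/\tau+1$. Then (8) is negative, and the minimizer satisfies $u\ge3$. Every held-out point of type 2 has margin $pu\ge3/8$. These points form a fraction $0.8-o(1)$ of $S$, which proves item 2. □

### Appendix B: Proof of Theorem 2

We use two standard facts, each valid for every $\delta'\in(0,1)$.

**(F1)** [10, Chapters 2–4]. Let $\mathcal G$ be a vector space of real functions of dimension at most $k$. The sets $\{h\ge0\}$, $h\in\mathcal G$, have VC dimension at most $k$. With probability at least $1-\delta'$, their frequencies on $l$ independent points are all within $c\sqrt{(k+\ln(1/\delta'))/l}$ of their probabilities.

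**(F2)** [5; 15, Theorem 3.3, Lemma 5.7, Theorem 6.12]. Let $\psi:\mathbb R\to[0,1]$ be $\Lambda$-Lipschitz. With probability at least $1-\delta'$, every $h\in\mathcal H_K$ with $\|h\|\le k$ satisfies

$$\mathbb E\,\psi(h(\mathbf x))\le\frac1m\sum_{z_i\in W}\psi(h(\mathbf x_i))+\frac{2\Lambda k}{\sqrt m}+\sqrt{\frac{\ln(1/\delta')}{2m}} .$$

*Step 1: the fold validates the corrected model.* Fix $g=(l,d,D)$ and condition on $S\setminus V$. This fixes $W$, the space $U=\operatorname{range}\Pi_d$, and the function $h_0=(I-\Pi_D)f_{S\setminus V}$. The points of $V$ remain independent with law $P$. However $f_S$ depends on $V$, we have $\tilde f_g\in h_0+U$.

The functions

$$(\mathbf x,y)\mapsto\theta-y\,(h_0+h)(\mathbf x),\qquad\theta\in\mathbb R,\ h\in U,$$

lie in a fixed vector space of dimension at most $d+2$. Apply (F1) with $\delta'=\delta/(2n^3)$ and take a union bound over the at most $n^3$ granularities. With probability at least $1-\delta/2$, for all $g$ and $\theta$,

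$$\big|\hat F_g(\theta)-P(y\tilde f_g(\mathbf x)\le\theta)\big|\le c\sqrt{\frac{d+\ln(n/\delta)}l}. \tag{9}$$

*Step 2: a uniform tail bound.* Let $\psi(u)=\min(1,u^2)$, which is 2-Lipschitz. Apply (F2) for every integer $k\ge1$ with $\delta'=2^{-k-1}\delta$. For a given $h$, use $k=\lfloor\|h\|\rfloor+1$. Since $\mathbf 1\{|u|>1\}\le\psi(u)\le u^2$, with probability at least $1-\delta/2$ every $h\in\mathcal H_K$ satisfies

$$P(|h(\mathbf x)|>1)\le\langle h,\Sigma h\rangle+\frac{5\|h\|+5+\sqrt{\ln(1/\delta)}}{\sqrt m}. \tag{10}$$

*Step 3: the corrected model is close to the full model.* Put $\Delta=f_S-f_{S\setminus V}$. By (3),

$$r:=f_S-\tilde f_g=(\Pi_D-\Pi_d)f_S+(I-\Pi_D)\Delta .$$

The two summands lie in orthogonal invariant subspaces of $\Sigma$. Therefore

$$\langle r,\Sigma r\rangle\le E_g+\sigma_{D+1}\|\Delta\|^2,\qquad\|r\|^2\le N_g+\|\Delta\|^2 .$$

Because (10) is uniform in $h$, it applies to the data-dependent function $h=r/\gamma$. Using $m\ge n/2\ge l$, we obtain

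$$P(|r(\mathbf x)|>\gamma)\le c\,G(g,\|\Delta\|). \tag{11}$$

Finally,

$$P(y\tilde f_g\le\theta-\gamma)-P(|r|>\gamma)\le F(\theta)\le P(y\tilde f_g\le\theta+\gamma)+P(|r|>\gamma).$$

Substituting (9) and (11) proves the theorem. □

### Appendix C: Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** By (1), the objective defining $f_{S\setminus V}$ has the following subgradient at $f_S$:

$$\zeta=2\lambda f_S-\frac1{n-l}\sum_{z_i\notin V}v_i=\frac1{n-l}\sum_{z_i\in V}(v_i-\bar v).$$

This objective is $2\lambda$-strongly convex and has the subgradient $0$ at $f_{S\setminus V}$. Hence $\Delta=f_S-f_{S\setminus V}$ satisfies $2\lambda\|\Delta\|^2\le\langle\zeta,\Delta\rangle$. For a balanced fold, since $n-l\ge n/2$,

$$\|\Delta\|\le\frac{\|\zeta\|}{2\lambda}\le\frac{2\sqrt l}{\lambda n}=4C\sqrt l.\qquad\square$$

**Proof of Theorem 3.**

*Step 1: the selected fold is balanced with probability at least one half.* Suppose that $s$ vectors are sampled without replacement from a finite family in the unit ball with mean $\mu$. The expected inner product of two distinct centered draws is nonpositive. So the sum $X$ of the draws satisfies

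$$\mathbb E\|X-s\mu\|^2\le s. \tag{12}$$

Condition on $S$ and consider one random ordering. Let $A=S\setminus W$, and let $\bar v_A$ be the mean of the $v_i$ over $A$. The criterion (5) depends on the ordering only through $W$. Given $W$, the selected $l$ is therefore fixed, and $V$ is a uniform $l$-subset of $A$. By (12),

$$\mathbb E\Big[\frac1l\Big\|\sum_{z_i\in V}(v_i-\bar v)\Big\|^2\ \Big|\ W\Big]\le1+l\|\bar v_A-\bar v\|^2\le1+|A|\,\|\bar v_A-\bar v\|^2 .$$

By (12) again, the right side has expectation at most $2$. Markov's inequality shows that $V$ is balanced with probability at least $1/2$, for every $S$. The expected number of rounds is thus at most $2$.

*Step 2: proof of (6).* Let $\mathcal B$ be the set of ordered samples on which the conclusion of Theorem 2 fails. For an independent uniform ordering $\pi$, the reordered sample $S_\pi$ is again i.i.d., so $\Pr(S_\pi\in\mathcal B)\le\delta$.

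Given $S$, the accepted ordering $\pi^*$ is a uniform ordering conditioned on an event of probability at least $1/2$. Hence

$$\Pr(S_{\pi^*}\in\mathcal B\mid S)\le2\Pr(S_\pi\in\mathcal B\mid S),$$

and so $\Pr(S_{\pi^*}\in\mathcal B)\le2\delta$. Reordering does not change $f_S$ or $F$, and $G$ is nondecreasing in $\rho$. Theorem 2 and Lemma 1 now give (6). Truncating $\eta$ at $1$ is harmless, because (6) is trivial for $\eta=1$.

*Step 3: reduction of (7).* If $l\ge n/T$, then

$$G(g,4C\sqrt l)\le\sqrt{\frac{T\ln(n/\delta)}n}+16H(g), \tag{13}$$

where

$$H(g)=\sqrt{\frac dl}+\frac{E_g}{\gamma^2}+b^2l\sigma_{D+1}+\sqrt{\frac{N_g}{\gamma^2n}}+b\sqrt{\frac ln}.$$

For each of the two terms of the minimum in (7), we exhibit a feasible $g$ with $H(g)$ at most a constant times that term. We may assume that $T$ exceeds any given absolute constant. Otherwise both terms are bounded below by a positive constant, and (7) follows from $\eta\le1$.

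*Step 4: the first term.* Put $\epsilon=(b^2/\ln T)^{1/3}$. We may assume $\epsilon\le1$. Since $b\ge1$, we then have $b\le\sqrt{\ln T}$ and $\epsilon\ge(\ln T)^{-1/3}$.

Let $k_1=\lceil n/T\rceil\le2n/T$ and $k_2=\lfloor n/\sqrt T\rfloor$. Then

$$\sum_{k=k_1}^{k_2}\frac1k\ge\ln\frac{k_2+1}{k_1}\ge\ln\frac{\sqrt T}2\ge\frac{\ln T}4 .$$

Since $\sum_k\sigma_k\le1$, some $k\in[k_1,k_2]$ satisfies $k\sigma_k\le4/\ln T$. Choose

$$d=D=k-1,\qquad l=\lceil k/\epsilon^2\rceil\le2k/\epsilon^2 .$$

This choice is feasible, because $l\ge k\ge n/T$ and $l/n\le2(\ln T)^{2/3}/\sqrt T\le1/2$. We have $E_g=N_g=0$ and

$$\sqrt{\frac dl}\le\epsilon,\qquad b^2l\sigma_k\le\frac{8b^2}{\epsilon^2\ln T}=8\epsilon,\qquad b\sqrt{\frac ln}\le\frac{\sqrt2(\ln T)^{5/6}}{T^{1/4}}\le\epsilon .$$

Thus $H(g)\le10\epsilon$.

*Step 5: the second term.* Put $\kappa=b\ln T\ge3$ and $L=\lfloor\ln T/(8\ln\kappa)\rfloor$. If $L=0$, the second term exceeds $1/8$ and there is nothing to prove. Otherwise $L\ge\ln T/(16\ln\kappa)$. For $s=0,\dots,L$, define

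$$u_s=\kappa^{4s}\,\frac nT,\qquad d_s=\#\{j:\sigma_j>1/u_s\}.$$

Then $1\le u_s\le n/\sqrt T$, and $d_s\le u_s$ by (2).

The $L$ index ranges $(d_s,d_{s+1}]$ are disjoint. By the second part of (2), there is an $s<L$ for which $d=d_s$ and $D=d_{s+1}$ give $E_g\le2M^2/L$. Choose

$$l=\lceil\kappa^2u_s\rceil\le\frac{2u_{s+1}}{\kappa^2}.$$

Then $n/T\le l\le2n/\kappa^2\le n/2$, so the choice is feasible. Since $\sigma_{D+1}\le1/u_{s+1}$,

$$\sqrt{\frac dl}\le\frac1{\ln T},\qquad b^2l\sigma_{D+1}\le\frac2{(\ln T)^2},\qquad b\sqrt{\frac ln}\le\frac{\sqrt2}{\ln T}.$$

Every $j\le D$ has $\sigma_j>1/u_{s+1}$. Hence $N_g\le u_{s+1}E_g\le nE_g/\sqrt T$, and

$$\sqrt{\frac{N_g}{\gamma^2n}}\le\frac{E_g}{\gamma^2}+\frac1{\sqrt T}.$$

Altogether,

$$H(g)\le\frac{4M^2}{\gamma^2L}+\frac c{\ln T}\le c\Big(1+\frac{M^2}{\gamma^2}\Big)\frac{\ln\kappa}{\ln T}.$$

Together with (13), Steps 4 and 5 prove (7). □

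**Verification of Table 1.** The first two rows follow from (7).

For the third row, put $\epsilon=n^{-(a-1)/(4a-1)}$, $l=\lceil n\epsilon^2\rceil$ and $d=D=\lfloor n\epsilon^4\rfloor$. This is feasible for large $n$, and

$$l\sigma_{d+1}=O\big(n\epsilon^2(n\epsilon^4)^{-a}+\epsilon^2\big)=O(\epsilon).$$

The other terms of (13) are also $O(\epsilon)$.

For the last row, use $d=D=k$ and $l=\lceil\sqrt n\rceil$ in (13). In the example of Theorem 1, every $h\perp\mathbf b_0$ satisfies $\langle h,\Sigma h\rangle\le\|h\|^2/(2m)$, so $\sigma_2\le1/n$.
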